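# The Trace Ratio Problem: How Much Do the Eigenvalue Derivatives Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The trace ratio (TR) problem, which reduces dimension $m$ to $d$, is usually solved by finding the zero of a sum of $d$ eigenvalues. Each step of the decomposed Newton's method (DNM) uses all $m$ eigenvalues and their first derivatives. In this brief, we determine what these data are worth in exact arithmetic. We pair the lower bound of DNM with an upper bound obtained by linearizing the characteristic polynomial. For simple eigenvalues with nonzero derivatives, neither bound can be improved over general symmetric numerators. The upper bound yields an iteration whose global error estimate involves neither a condition number nor an eigengap. If the optimum lies in $[0,1]$ and $1\le k\le (m-d)/2$, the least worst-case error after $k$ steps, among deterministic methods that see only these data, is
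$$\exp\Big(-\Theta\Big(k\ln\Big(2+\frac{k}{\ln(m-d+1)}\Big)\Big)\Big)$$
with absolute constants. In contrast, deterministic methods that see only the eigenvalue sum and its derivative cannot beat bisection when $m\ge d(k+2)$.

**Index Terms**—Dimensionality reduction, trace ratio (TR), eigenvalue perturbation, hyperbolic polynomials, query complexity.

## I. INTRODUCTION

Linear dimensionality reduction often seeks a subspace on which one scatter matrix $S_p$ is large and another, $S_l$, is small. Measuring both by traces gives the trace ratio (TR) problem. Its optimum $\lambda^*$ is the zero of the sum $f(\lambda)$ of the $d$ largest eigenvalues of $S_p-\lambda S_l$.

This zero can be found by bisection [2] or by the iterative trace ratio (ITR) algorithm [3]. Jia, Nie, and Zhang [1] identified ITR with Newton's method for $f$. They also proposed the decomposed Newton's method (DNM), which linearizes each eigenvalue separately, and proved that a DNM step from below is at least as good as an ITR step.

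A DNM step thus reads $2m$ numbers where an ITR step reads two. How much more do these numbers say about $\lambda^*$, and does DNM use all that they say? We show that they also contain an upper bound, which DNM discards (Theorem 1). Above $\lambda^*$, the distance to this bound is a concave function of $\lambda$ that equals $\lambda-\lambda^*$ up to a factor $m-d+1$. This gives a method in which the dimension takes the place of the condition number (Theorem 2). We then prove that, for up to $(m-d)/2$ steps, no deterministic use of the same data improves the resulting error exponent by more than a constant factor (Theorem 4).

Section II fixes the model and reviews earlier work. Section III derives the upper bound and the new method, and Section IV compares it with the existing ones. Section V proves optimality, and Section VI concludes.

## II. THE TRACE RATIO PROBLEM

### A. Trace Ratio, Trace Difference, and Queries

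*Definition 1 (Trace Ratio):* Let $1\le d<m$. An instance consists of real symmetric $m\times m$ matrices $S_p,S_l$, with $S_l$ positive semidefinite of rank greater than $m-d$. Its optimum is
$$\lambda^*=\max_{W^TW=I_d}\frac{\mathrm{Tr}[W^TS_pW]}{\mathrm{Tr}[W^TS_lW]}.$$
Throughout, $n=m-d+1$.

Let $\sigma_d(X)$ be the sum of the $d$ largest eigenvalues of $X$. By Ky Fan's principle,
$$\sigma_d(X)=\max\{\mathrm{Tr}[PX]:0\preceq P\preceq I,\ \mathrm{Tr}\,P=d\},\tag{1}$$
and a rank-$d$ orthogonal projector attains the maximum. The trace difference function $f(\lambda)=\sigma_d(S_p-\lambda S_l)$ is convex and strictly decreasing, with zero $\lambda^*$ [1], [2].

*Definition 2 (Queries):* A *plain query* at $x\in\mathbb R$ returns $f(x)$ and its right derivative. A *decomposed query* returns the multiset of pairs $(\beta_i,b_i)$, where $\beta_i$ are the eigenvalues of $S_p-xS_l$, $w_i$ are orthonormal eigenvectors, and $b_i=w_i^TS_lw_i$. Within each eigenspace, the $w_i$ are chosen to diagonalize the compression of $S_l$. The numbers $-b_i$ are then the derivatives of the eigenvalue branches [4].

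ITR computes its next value from a plain query, and DNM from a decomposed query.

*Definition 3 (Optimal Error):* Consider the instances with $S_p\succeq0$ and $\lambda^*\le1$. A deterministic method makes $k$ adaptive decomposed queries and outputs an interval containing $\lambda^*$. Let $E_k(m,d)$ be the infimum, over such methods, of the worst-case length of this interval. Define $E_k^{\rm plain}(m,d)$ likewise for plain queries.

The normalization holds, for example, when $S_p$ is the between-class scatter and $S_l$ the total scatter. Arithmetic is exact. Methods that read the matrix entries or the eigenvectors themselves fall outside this definition, and our lower bounds do not cover them.

### B. Previous Works

Let $\kappa$ be the sum of the $d$ largest eigenvalues of $S_l$ divided by the sum of the $d$ smallest. Zhang, Liao, and Ng proved for ITR the global rate $1-1/\kappa$ and, given an eigengap, local quadratic convergence [5]. They later obtained superlinear convergence without the gap [6]; see also [7], [8]. Radzik's inequality [9] for Newton's method, with the arithmetic–geometric mean inequality, gives
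$$f(\lambda_k)\le\big((\ln\kappa)/k\big)^kf(\lambda_0)$$
for $\lambda_0\le\lambda^*$. Minimax rates of this type for scalar concave equations are studied in [10]. The two explicit bounds above become empty as $\kappa\to\infty$, which leaves the bisection bound $2^{-k}$.

We borrow several ideas. The upper inequality in Theorem 1 is an instance of the Schur product majorization of Bapat and Sunder [11]. The link between the operator $1-h\partial$ and rank-one updates is familiar from [12]. For $d=1$, our function $G$ is the Newton correction of $\det(\lambda S_l-S_p)$, whose factor-$m$ estimate is classical [13, Prop. 2.1]. The adversary framework is that of information-based complexity [14], and the use of rapidly decreasing coefficients to force real roots goes back to Hutchinson [15].

We also need two published results. Call a real homogeneous polynomial $H(t,y)$, with $t\in\mathbb R$ and $y$ a vector, *hyperbolic* if $H(1,0)=1$ and $H(\cdot,y)$ has only real roots for every real $y$.

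- **(H1)** [16] The sum of the $d$ largest roots of $H(\cdot,y)$ is a convex function of $y$.
- **(H2)** [17], [18] Every hyperbolic $H(t,\lambda,\mu)$ of degree $N$ in three variables equals $\det(tI+\lambda B-\mu A)$ for some real symmetric $N\times N$ matrices $A,B$.

## III. RANK-ONE NEWTON'S METHOD

### A. What One Query Determines

Given a decomposed query at $x$, put
$$D=\mathrm{diag}(\beta_i),\qquad v=(\sqrt{b_1},\dots,\sqrt{b_m})^T,\qquad F(x,h)=\sigma_d(D+hvv^T).$$
The DNM model and our rank-one model of $f$ are
$$\hat f_D(\lambda)=\sigma_d\big(D+(x-\lambda)\,\mathrm{diag}(b_i)\big),\qquad \hat f_R(\lambda)=F(x,x-\lambda).$$
The function $\hat f_D$ is strictly decreasing. Its zero $\varphi(x)$ is the next DNM iterate, and equals the best TR value attained by $d$ of the vectors $w_i$. Let $\psi(x)=\sup\{\lambda:\hat f_R(\lambda)\ge0\}$, which may be $+\infty$.

**Theorem 1 (One Query):** For every instance and every $x$, we have $\hat f_D\le f\le\hat f_R$ on $\mathbb R$. Hence
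$$\varphi(x)\le\lambda^*\le\psi(x).$$
If the $\beta_i$ are distinct and all $b_i>0$, then every number in $[\varphi(x),\psi(x))$ is the optimum of an instance giving the same answer at $x$. In that instance $S_l\succ0$, and $S_p$ may be indefinite.

*Proof:* Let $B$ be $S_l$ in the basis $w_i$, and let $h=x-\lambda$. Then $f(\lambda)=\sigma_d(D+hB)$. Restricting (1) to diagonal $P$ gives $\hat f_D\le f$.

Set $C_{ij}=B_{ij}/(v_iv_j)$ when $v_iv_j>0$, and $C_{ij}=\delta_{ij}$ otherwise. Then $C\succeq0$ has unit diagonal, and $D+hB=C\circ(D+hvv^T)$, where $\circ$ is the entrywise product. If $P$ is feasible in (1), so is $C\circ P$, by the Schur product theorem applied to $P$ and $I-P$. Therefore
$$\mathrm{Tr}[P(D+hB)]=\mathrm{Tr}[(C\circ P)(D+hvv^T)]\le\hat f_R(\lambda).$$

For the last assertion, take
$$S_l=(1-\tau)\,\mathrm{diag}(b_i)+\tau vv^T,\qquad S_p=D+xS_l,\qquad 0\le\tau<1.$$
These instances give the prescribed answer. Their optimum is continuous in $\tau$ and equals $\varphi(x)$ at $\tau=0$.

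No eigenvector of $D+hvv^T$ is orthogonal to $v$, since it would then be an eigenvector of $D$, hence a coordinate vector. Thus $\hat f_R$ is strictly decreasing, and $\hat f_R(\lambda)>0$ for $\lambda<\psi(x)$. As $\tau\to1$, the trace difference function tends to $\hat f_R$, so the optimum eventually exceeds any such $\lambda$. The intermediate value theorem completes the proof. ■

### B. Property of the Rank-One Step

For $x>\lambda^*$, the function $F(x,\cdot)$ is convex, nondecreasing, negative at $0$, and unbounded above. It has a unique zero
$$G(x)=x-\psi(x)>0.$$
Put $G(\lambda^*)=0$. Computing $G(x)$ involves only the secular equation of a diagonal-plus-rank-one matrix [19], and no further query.

**Lemma 1:** For a rank-$d$ orthogonal projector $P$ and any $z\in\mathbb R^m$,
$$z^TPz\le n\sum_iP_{ii}z_i^2.$$

*Proof:* Write $P=WW^T$, delete the zero rows of $W$, and let $\Gamma=\mathrm{diag}(P_{ii})$ on the remaining indices. The nonzero eigenvalues of $\Gamma^{-1/2}P\Gamma^{-1/2}$ are those of $W^T\Gamma^{-1}W\succeq I_d$. These $d$ numbers are at least $1$ and sum to at most $m$. The largest is therefore at most $m-d+1$. ■

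**Lemma 2:** The function $G$ is concave on $[\lambda^*,\infty)$, and there
$$G(x)\le x-\lambda^*\le x-\varphi(x)\le nG(x).\tag{2}$$
Consequently, $R(x)=(x-\lambda^*)/G(x)$ is nondecreasing for $x>\lambda^*$, with values in $[1,n]$.

*Proof:* The first two inequalities follow from Theorem 1. Lemma 1 and (1) give $F(x,h)\le\hat f_D(x-nh)$ for $h\ge0$. Taking $h=G(x)$ proves the third.

For concavity, let
$$p(t,\lambda,\mu)=\det(tI+\lambda S_l-\mu S_p),\qquad H=p-h\,\partial_\lambda p.$$
The polynomial $H$ is homogeneous of degree $m$ in $(t,\lambda,\mu,h)$ and monic in $t$. For real $\lambda,\mu$, form $D$ and $v$ from an eigenbasis of $\mu S_p-\lambda S_l$. Then
$$H=\prod_j(t-\beta_j)-h\sum_ib_i\prod_{j\ne i}(t-\beta_j)=\det(tI-D-hvv^T).\tag{3}$$
So $H$ is hyperbolic. By (H1) at $\mu=1$, the function $F$ is *jointly* convex in $(x,h)$. The set
$$\{(x,h):x>\lambda^*,\ h\le G(x)\}=\{(x,h):x>\lambda^*,\ F(x,h)\le0\}$$
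is therefore convex. By (2), $G$ is continuous at $\lambda^*$. Hence $G$ is concave, and $G(x)/(x-\lambda^*)$ is nonincreasing. ■

The factor $n$ is sharp: $S_p=0$ and $S_l=I_n\oplus0_{d-1}$ give $G(x)=x/n$. Identity (3) also explains the two models. Linearizing the eigenvalues bounds $f$ from below, while linearizing the characteristic polynomial bounds it from above.

### C. The Proposed Method

The exact step from $u>\lambda^*$ has length $R(u)G(u)$. The multiplier $R(u)$ is unknown, but it can only decrease as $u$ approaches $\lambda^*$. The method in Table I tracks it by a number $\nu$ that is never increased.

**TABLE I: RANK-ONE NEWTON'S METHOD**

> **Input:** $u_0\ge\lambda^*$, a parameter $\theta\in(0,1)$, and a tolerance $\epsilon\ge0$.
>
> 1. Set $u=u_0$ and $\nu=\max\{1,(1-\theta)n\}$. Query $u$.
> 2. Compute $G(u)$. If $nG(u)\le\epsilon$, go to 5.
> 3. Query $x=u-\nu G(u)$.
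> 4. If $f(x)\le0$, accept: set $u=x$. Otherwise reject: set $\nu=\max\{1,(1-\theta)\nu\}$. Go to 2.
> 5. Output $[\varphi(u),u-G(u)]$ and the $d$ eigenvectors that attain $\varphi(u)$.

By (2), the output interval contains $\lambda^*$ and has length at most $\epsilon$.

**Theorem 2 (Convergence):** For every instance, after $t$ executions of steps 3 and 4,
$$0\le u-\lambda^*\le\theta^{\,t-(\ln n)/\theta}\,(u_0-\lambda^*).\tag{4}$$
Suppose also that $\epsilon=0$ and that the $d$th and $(d+1)$th largest eigenvalues of $S_p-\lambda^*S_l$ differ. Then the method terminates or eventually converges quadratically.

*Proof:* We claim that $\nu\ge(1-\theta)R(u)$ throughout. This holds initially because $R\le n$. An acceptance preserves it because $R$ is nondecreasing. A rejection occurs exactly when $\nu>R(u)$, so it too preserves the claim.

An acceptance multiplies $u-\lambda^*$ by $1-\nu/R(u)\le\theta$. The $j$th rejection requires $\nu=(1-\theta)^jn>1$, so $j<(\ln n)/\theta$. This proves (4).

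Under the gap assumption, (3) shows that $F$ is analytic near $(\lambda^*,0)$. Moreover, $F(x,0)=f(x)$ and $\partial_hF(\lambda^*,0)=-f'(\lambda^*)>0$. The implicit function theorem gives
$$G(x)=x-\lambda^*+O\big((x-\lambda^*)^2\big).$$
In an infinite run, $R(u)\to1$ and eventually all steps are accepted. Acceptance requires $\nu\le R(u)$, so the final value of $\nu$ is $1$. The step $u\mapsto u-G(u)$ then converges quadratically. ■

When $S_p\succeq0$, a good $u_0$ costs one eigendecomposition of $S_l$. Let $\varphi_\infty$ be the best TR value attained by $d$ vectors of this eigenbasis. Applying Lemma 1 in that basis to the rank-one summands of $S_p$ gives $\varphi_\infty\le\lambda^*\le n\varphi_\infty$. With $u_0=n\varphi_\infty$, (4) becomes a relative error bound depending only on $n$, $\theta$, and $t$.

## IV. DISCUSSION

### A. Bisection and the ITR Algorithm

In high dimension, no use of plain queries improves on bisection.

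**Theorem 3:** If $m\ge d(k+2)$, then $E_k^{\rm plain}(m,d)=2^{-k}$.

*Proof:* Bisection gives the upper bound. For the lower bound, we build $f/d$ as the maximum of the line $-\lambda$ and at most $k+1$ lines $a_j(r_j-\lambda)$ with $r_j\in[0,1]$. Diagonal positive-semidefinite matrices realize this function: use $d$ copies of each line, and fill the remaining coordinates with $-\lambda$.

Fix $0<\eta<2^{-k-1}$ and put $a_j=(2/\eta)^{k+2-j}$. The adversary keeps an interval $[l,u]$, initially $[0,1]$, in which all later roots will lie. Let the $j$th query be $x$, and let $c=(l+u)/2$.

- If $x\ge c$, set $u=c-\eta$. Every later root $r$ satisfies $x-r\ge\eta x$, so every later line is strictly below $-\lambda$ at $x$.
- If $x<c$, add line $j$ with $r_j=c+\eta$ and set $l=r_j$. Since $1-x\le(r_j-x)/\eta$, every later line is strictly below line $j$ at $x$.

Answer using the current lines. Later lines change neither this value nor this derivative. At the end, line $k+1$ can place $\lambda^*$ anywhere in $[l,u]$, whose length is at least $2^{-k}-2\eta$. Let $\eta\to0$. ■

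### B. Decomposed Newton's Method

DNM, started at $\lambda_0=0$ as in [1], has no uniform error bound tending to zero, even for $m=2$ and $d=1$. For $0<\delta<1$, take
$$S_p=\frac12\begin{pmatrix}1&\delta\\ \delta&\delta^2\end{pmatrix},\qquad S_l=\begin{pmatrix}1&0\\0&\delta^2\end{pmatrix},\qquad\lambda^*=1.$$
In the coordinate $y=2\lambda-1$, the vector $(\tau,1)^T$ has TR value $2\delta\tau/(\tau^2+\delta^2)$. The first step gives $0<y_1\le2\delta^2$.

For $y\ge0$, the top eigenvalue $\beta$ of $2(S_p-\lambda S_l)$ is at most $\delta$. Its eigenvector has $\tau=\delta/(\beta+y)>0$, and the other eigenvector has $\tau<0$. Thus $0<y_{t+1}\le2(y_t+\delta)$, and
$$\lambda_t\le\tfrac12+2^t\delta.$$
The bound (4), by contrast, does not depend on $\delta$.

## V. THE OPTIMAL ERROR

A lower bound for decomposed queries must keep every eigenvalue and every derivative exactly fixed at all earlier queries. We achieve this by deforming a table of interlacing polynomials, which we then convert into matrices. Notation introduced in this section is local to it. The letter $C$ denotes absolute constants, and $a_+=\max\{a,0\}$.

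### A. Interlacing Patterns

Fix an integer $K\ge1$ and $\alpha\in(0,1]$. Define
$$N_{K+1}=0,\qquad N_K=1,\qquad N_{h-1}=N_h+\lceil\alpha N_h\rceil\quad(1\le h\le K).$$
Put $N=N_0$, $M_h=N_{h-1}-N_h$, and $J_h=N-N_h$. For $1\le h\le g\le K$, the recursion gives
$$N\le(K+1)(1+\alpha)^K,\qquad N_{h-1}\le\frac{2M_h}{\alpha},\qquad\sum_{e=1}^g\frac{N_g}{N_{e-1}}\le\frac1\alpha.\tag{5}$$
Let $\rho=\rho_0\alpha^2$, where $\rho_0$ is a sufficiently small absolute constant. Put $s_h=\rho^h$ and $\gamma_h=s_h/(4N_{h-1})$.

Real nodes $x_1,\dots,x_K$, possibly repeated, arrive one at a time. Starting from $c_0=1/2$, choose
$$c_g\in\{c_{g-1},\,c_{g-1}+200s_g\}\quad\text{with}\quad|x_g-c_g|\ge100s_g,$$
and set $c_{K+1}=c_K$. The intervals $I_h=[c_h-2s_h,c_h-s_h]$ are disjoint, lie in $(0,1)$, and are ordered from left to right.

*Definition 4 (Pattern):* A *stage-$g$ pattern* consists of monic polynomials $P_0,\dots,P_N$, called rows, with $\deg P_j=j$. The roots of $P_j$ are:

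- for each $1\le h\le g$, a *group* of points $z_{j,h,r}\in I_h$ with $1\le r\le\min\{j-J_{h-1},M_h\}$;
- the point $c_g$, with multiplicity $(j-J_g)_+$.

Whenever both of its terms exist, each of the differences
$$z_{j,h,r}-z_{j+1,h,r},\qquad z_{j+1,h,r+1}-z_{j,h,r}\tag{6}$$
must lie in $[\gamma_h/2,2\gamma_h]$.

Consecutive rows therefore interlace, strictly except at $c_g$.

**Lemma 3:** There are patterns $P^{(0)},\dots,P^{(K+1)}$, where stage $g$ depends only on the nodes $x_l$ with $l\le g$, such that for all $j$ and $0\le g\le K$,
$$P_j^{(g+1)}\equiv P_j^{(g)}\pmod{\textstyle\prod_{l\le g}(\lambda-x_l)}.$$

*Proof:* Start with $P_j^{(0)}=(\lambda-c_0)^j$. We pass from stage $g$ to stage $g+1$ by moving the roots during a unit time interval. Write $c=c_g$ and $s=s_{g+1}$.

*Step 1: The motion.* Rows $j\le J_g$ stay fixed. In row $j=J_g+i$, the $i$ copies of $c$, called *new roots*, move with constant velocities. For $r\le\min\{i,M_{g+1}\}$, the $r$th copy goes to
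$$z_{j,g+1,r}=c_{g+1}-\tfrac32s+(2r-i)\gamma_{g+1}.$$
The remaining copies go to $c_{g+1}$. All speeds are at most $200s$. The new group ends at distance at least $s/4$ from the endpoints of $I_{g+1}$, and its differences (6) equal $\gamma_{g+1}$. For $g=0$, nothing more is needed.

For $g\ge1$, the old groups move to compensate. Put
$$\omega(z)=\prod_{l\le g}\frac{z-x_l}{c-x_l}.$$
For $j\ge J_g$ and $e\le g$, let $\langle q\rangle_{j,e}$ be the average of a real polynomial $q$ over the $M_e$ roots of group $e$ in row $j$. The polynomial takes this average value somewhere in $I_e$. Hence there is a unique $q_{j,h}$ of degree less than $g$ with $\langle q_{j,h}\rangle_{j,e}=\delta_{eh}$ for all $e\le g$, and it has the form
$$q_{j,h}(z)=\prod_{l\le g,\ l\ne h}\frac{z-\xi_l}{\xi_h-\xi_l},\qquad\xi_l\in I_l.\tag{7}$$
Summing over the new roots $y$ of row $j$, define
$$Y_j(q)=\sum_y\dot y\,\frac{q(y)}{\omega(y)},\qquad U_{j,h}=Y_j(q_{j,h}).$$
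Move each root $z$ of group $h\le g$ in row $j$ by
$$\dot z=-\omega(z)\,U_{j,h}/M_h.\tag{8}$$
This system is smooth while the old groups remain in their intervals. It leaves row $J_g$ fixed.

*Step 2: The congruence.* Expanding in the basis $q_{j,e}$ gives
$$Y_j(q)=\sum_{e\le g}U_{j,e}\langle q\rangle_{j,e}\qquad(\deg q<g).\tag{9}$$
Write the velocity of each root $\zeta$ of $P_j$ as $a_\zeta\omega(\zeta)$, taking $a_\zeta=-U_{j,h}/M_h$ in an old group $h$. Then (9) says that $\sum_\zeta a_\zeta q(\zeta)=0$. Apply this to $q(\zeta)=(\omega(\lambda)-\omega(\zeta))/(\lambda-\zeta)$ to obtain
$$\dot P_j(\lambda)=-\sum_\zeta a_\zeta\,\omega(\zeta)\frac{P_j(\lambda)}{\lambda-\zeta}=-\omega(\lambda)\sum_\zeta a_\zeta\frac{P_j(\lambda)}{\lambda-\zeta}.$$
So $P_j$ is constant modulo $\omega$.

*Step 3: Size estimates.* Steps 3 and 4 apply as long as the old groups satisfy the constraints of Definition 4. For $l\le g$, we have $0\le c-c_l\le400\rho s_l$. Thus $|x_l-c|\ge99s_l$, and the points of $I_l$ are at distance between $s_l$ and $2.1s_l$ from $c$.

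Let $\Delta_h$ and $\Delta\subset\Delta_g$ be the closed complex discs about $c$ of radii $3s_h$ and $300s$. Put $\Pi_h=\prod_{h<l\le g}s_l/s_h$. On $\Delta_h$, the $l$th factor of $\omega$ has modulus at most $1+s_h/(33s_l)$, which is at most $s_h/(30s_l)$ for $l>h$. On $\Delta$, it has modulus at least $1-4s/s_l$. Therefore
$$|\omega|\le\frac{2}{30^{\,g-h}\,\Pi_h}\ \text{ on }\Delta_h,\qquad|\omega|\ge\frac12\ \text{ on }\Delta.\tag{10}$$

Now let $z\in\Delta_e$ and $a=\min\{e,h\}$. In (7), the factors with $l<a$ are $1+O(s_a/s_l)$, and their product has modulus at most $2$. Each of the other $g-a$ factors has modulus at most $4s_{\min\{e,l\}}/s_{\min\{h,l\}}$, with $6$ replacing $4$ if $l=e$. Since $\prod_{l\le g}s_{\min\{e,l\}}=\Pi_e^{-1}\prod_{l\le g}s_l$, we obtain
$$|q_{j,h}|\le3\cdot4^{\,g-a}\rho^{\,h-a}\,\Pi_h/\Pi_e\quad\text{on }\Delta_e.\tag{11}$$
Taking $e=g$, and noting that a row has at most $N_g$ new roots, gives
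$$|U_{j,h}|\le CN_g\,s\,4^{\,g-h}\Pi_h.\tag{12}$$

*Step 4: Adjacent rows.* Let $j>J_g$ and $q=q_{j,h}$. Equation (9) for row $j-1$ yields
$$U_{j,h}-U_{j-1,h}=\big(Y_j(q)-Y_{j-1}(q)\big)+\sum_{e\le g}U_{j-1,e}\big(\langle q\rangle_{j-1,e}-\langle q\rangle_{j,e}\big).$$

Row $j$ has one more new root than row $j-1$. The others can be paired so that they coincide, except for at most $M_{g+1}$ pairs whose positions and velocities differ by at most $\gamma_{g+1}$. Since $M_{g+1}\gamma_{g+1}\le s$, Cauchy's estimate for $q/\omega$ on $\Delta$ bounds the first difference by $Cs\,4^{g-h}\Pi_h$.

Corresponding roots of group $e$ differ by at most $2\gamma_e$. By (11), (12), and Cauchy's estimate on $\Delta_e$, the $e$th summand has modulus at most
$$Cs\,\frac{N_g}{N_{e-1}}\,16^{\,g-a}\rho^{\,h-a}\,\Pi_h\le Cs\,\frac{N_g}{N_{e-1}}\,16^{\,g-h}\Pi_h.$$
Using (5), we conclude that
$$|U_{j,h}-U_{j-1,h}|\le C\alpha^{-1}s\,16^{\,g-h}\Pi_h.\tag{13}$$

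*Step 5: The constraints persist.* By (5), (8), (10), and (12), each old root has speed at most $Cs/\alpha$. Next use (13), together with Cauchy's estimate for $\omega$ on $\Delta_h$. Each difference (6) in group $h$ changes at a rate of at most
$$\frac{C}{M_h}\Big(\frac s\alpha+\frac{\gamma_h}{s_h}N_g\,s\Big)\le\frac{C}{\alpha^2}\,\frac{s}{s_h}\,\gamma_h.$$
Finally, $\sum_{g\ge h}s_{g+1}\le2\rho s_h$. Over all stages after its creation, a root of group $h$ thus moves by at most $C\rho_0s_h$, and a difference (6) changes by at most $C\rho_0\gamma_h$. For small $\rho_0$, no constraint on an old group ever becomes tight. Each motion therefore exists for the full unit time and ends in a pattern. ■

### B. From Patterns to Matrices

**Lemma 4:** There is a $\delta>0$, depending only on $K$ and $\alpha$, with the following property. For every pattern of any stage $g$,
$$p(t,\lambda):=\sum_{j=0}^N\delta^{j^2}P_j(\lambda)\,t^{N-j}=\det(tI+\lambda B-A)\tag{14}$$
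for some real positive-definite $A,B$. The roots in $t$ are simple for every real $\lambda\ne c_g$.

*Proof:* Let $\eta=\min_{h\le K+1}\gamma_h/4$. Each group root of $P_j$ is at distance at least $2\eta$ from all roots of the adjacent rows. For $0<j<N$, interlacing shows that $P_{j-1}$ and $P_{j+1}$ have opposite signs at it.

Fix a real $\lambda\ne c_g$. Call $j$ *bad* if $\lambda$ is at distance less than $\eta$ from a group root of $P_j$, and *good* otherwise. Then $0$ is good, no two consecutive indices are bad, and
$$P_{j-1}(\lambda)P_{j+1}(\lambda)<0\quad\text{for bad }j<N.\tag{15}$$

Put $m_j=(j-J_g)_+$ and
$$e_j=\delta^{j^2}(1+|\lambda|)^{j-m_j}\,|\lambda-c_g|^{m_j}.$$
All roots lie in $(0,1)$. Hence $\delta^{j^2}|P_j(\lambda)|$ is at most $e_j$ for all $j$, and at least $(\eta/3)^Ne_j$ for good $j$.

Since $m_j$ is convex in $j$, we have $e_{j-1}e_{j+1}\le\delta^2e_j^2$. The radii $T_0=e_1/\delta$ and $T_j=\delta e_j/e_{j-1}$ for $j\ge1$ are therefore decreasing, and they satisfy
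$$e_iT_j^{N-i}\le\delta^{|i-j|}e_jT_j^{N-j}.$$
Choose $\delta\in(0,1)$ with $2\delta/(1-\delta)<(\eta/3)^N$. For good $j$, term $j$ of $p$ then dominates the sum of the others on $|t|=T_j$. By Rouché's theorem, exactly $N-j$ roots lie inside this circle. Also, $p(T_j,\lambda)$ has the sign of $P_j(\lambda)$.

The innermost good circle encloses at most one root, and each annulus between consecutive good circles contains one or two. A single root is real, by conjugation. When there are two, (15) gives a sign change between the radii, so both are real and they are distinct. Thus all roots are real and simple.

By continuity at $\lambda=c_g$ and at $\mu=0$, the form $\mu^Np(t/\mu,\lambda/\mu)$ is hyperbolic. Now (H2) gives symmetric $A,B$ satisfying (14). The polynomial $\det(tI+B)=\sum_j\delta^{j^2}t^{N-j}$ has positive coefficients, so $B\succ0$. The roots of $\det(\lambda B-A)=\delta^{N^2}P_N(\lambda)$ are positive, so $A\succ0$. ■

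### C. Matching Bounds

**Theorem 4 (Optimal Error):** There are absolute constants $C_1,C_2>0$ such that, for $1\le d<m$ and $1\le k\le(m-d)/2$,
$$\Big(2+\frac k{\ln n}\Big)^{-C_1k}\le E_k(m,d)\le\Big(2+\frac k{\ln n}\Big)^{-C_2k}.$$
The upper bound holds for all $k\ge1$. Moreover, $E_k(m,d)=0$ for $k\ge(m+1)/2$.

*Proof: Upper bound.* For $k<16\ln n$, bisection suffices. Otherwise, use Table I with $u_0=1$, $\epsilon=0$, and $\theta=4(\ln n)/k$. Then (4) with $t=k-1$ gives
$$E_k\le\big(4(\ln n)/k\big)^{k/2},$$
which has the required form.

*Lower bound.* Put $K=2k\le n-1$, and choose $\alpha$ as follows.

- If $K+1\le\sqrt n$, take $\alpha=\min\{1,(\ln n)/(2K)\}$. Then $N\le n$ by (5).
- Otherwise, take $\alpha=1/(K+1)$. Then $N=K+1\le n$, and $\ln n<2\ln(K+1)$.

In both cases,
$$\ln(1/\rho)\le C\ln(2+k/\ln n).\tag{16}$$

With $A,B$ from Lemma 4, associate to each pattern the instance
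$$S_p=A\oplus0_{m-N},\qquad S_l=B\oplus I_{n-N}\oplus0_{d-1}.$$
Both matrices are positive semidefinite, and $S_l$ has rank $n>m-d$. For $\lambda>0$, the sign of $f(\lambda)$ is that of the top eigenvalue of $A-\lambda B$. Thus $\lambda^*$ is the largest root of $P_N$, and lies in $(0,1)$.

When the $i$th query is $x$, the adversary sets $x_{2i-1}=x_{2i}=x$ in Lemma 3 and answers with the stage-$2i$ instance. Since $x\ne c_{2i}$, the roots of $p(\cdot,x)$ are simple. All later stages have the same $p$ modulo $(\lambda-x)^2$. They therefore have the same eigenvalues at $x$, and the same derivatives $-\partial_\lambda p/\partial_tp$. The added diagonal blocks never change.

Hence stages $K$ and $K+1$ both agree with all $k$ answers. Their optima are $c_K$ and $c_K-\frac54s_{K+1}$. The output interval must contain both, so $E_k\ge\rho^{2k+1}$. Now apply (16).

*Termination.* By (3), a query at $x$ determines $\det(tI+\lambda S_l-S_p)$ and its $\lambda$-derivative at $\lambda=x$, as polynomials in $t$. This determinant has degree at most $m$ in $\lambda$. If $2k\ge m+1$, Hermite interpolation at $k$ distinct points recovers it, and with it $f$ and $\lambda^*$. ■

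## VI. CONCLUSION

We have measured the information gained by decomposing the trace difference function into its eigenvalues. One decomposed query gives both the DNM lower bound and a rank-one upper bound on the optimum. Concavity of the rank-one step leads to a method whose global error estimate depends on $m-d+1$ instead of the conditioning. For up to $(m-d)/2$ queries, the better of this method and bisection is optimal among deterministic methods using these data, up to an absolute constant in the exponent. We have not determined that constant, nor the exact order of the error between $(m-d)/2$ and $(m+1)/2$ queries.
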